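\documentclass[11pt, letterpaper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\mk}{MK}
\DeclareMathOperator{\diam}{diam}
\newcommand{\MK}{\mathcal{MK}^{\sigma}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\dist}{\mathrm{d}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\n}{\mathfrak{n}}
\newcommand{\oo}{\mathfrak{o}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sig}{\boldsymbol{\Sigma}^1_2}

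\begin{document}
\title{Disintegrated optimal transport without local triviality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kitagawa and Takatsu showed that the disintegrated Monge--Kantorovich metrics on a metric fiber bundle are complete and, under further hypotheses, separable, geodesic, and given by a dual formula. We extend their theorem to any Borel family of complete, separable metric spaces, and replace the further hypotheses by necessary and sufficient ones. Separability and the existence of geodesics are characterized for all $1\le p,q\le\infty$. Duality holds, with fiberwise optimal potentials, for every finite $p$ and every $q$, and takes a minimax form when $q<p$. The criterion for geodesics is stated in terms of sections, and whether it is equivalent to almost every fiber being geodesic is independent of ZFC. Finally, a Borel partition into complete, separable leaves satisfies Kantorovich duality for all leafwise metrics only if the leaves are the fibers of a Borel map.
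\end{abstract}
\maketitle

\section{Introduction}
Let $(X,\dist_X)$ be a complete, separable metric space and $1\le p\le\infty$. We write $\PP(X)$ for the set of Borel probability measures on $X$, and $\PP_p(X)$ for the set of $\mu\in\PP(X)$ with $\dist_X(x_0,\cdot)\in L^p(\mu)$ for some $x_0\in X$. With $\Pi(\mu,\nu)$ the set of couplings of $\mu$ and $\nu$, the \emph{$p$-Monge--Kantorovich metric} is
\[
\mk_p(\mu,\nu)\coloneqq\min_{\gamma\in\Pi(\mu,\nu)}\|\dist_X\|_{L^p(\gamma)}.
\]
It is complete on $\PP_p(X)$, and separable for finite $p$ (see \cite[Theorem~6.18]{Villani} and Remark~\ref{rem: basic}).

Kitagawa and Takatsu \cite{KT} introduced a two-parameter version of this metric, in which mass moves only along the fibers of a \emph{metric fiber bundle}. This is a continuous surjection $\pi\colon E\to\Omega$ of complete, separable metric spaces, with local trivializations that identify each fiber isometrically with one space $Y$. Their main result \cite[Theorem~1.5]{KT} assumes that $p<\infty$ and that the structure group has bounded orbits. It states that the resulting space is complete, that it is separable if $q<\infty$, that it is geodesic if $Y$ is geodesic and ball convex about some point, and that a duality formula holds if $p\le q$ and $Y$ is locally compact. In this paper we discard the bundle structure, and determine exactly when each of these conclusions holds.

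Our setting is the following.
\begin{definition}
A \emph{Borel metric fibration} $(E,\Omega,\pi,\dist)$ consists of standard Borel spaces $E$ and $\Omega$, a Borel surjection $\pi\colon E\to\Omega$, and a Borel function $\dist\colon E\times E\to[0,\infty]$ such that
\begin{itemize}
\item $\dist(u,v)<\infty$ if and only if $\pi(u)=\pi(v)$;
\item $\dist$ restricts to a complete, separable metric on each fiber $E_\omega\coloneqq\pi^{-1}(\{\omega\})$.
\end{itemize}
The fibration is \emph{topological} if $E$ and $\Omega$ are Polish spaces and $\pi$ is continuous.
\end{definition}
Any continuous surjection between complete, separable metric spaces gives a topological fibration, by restricting the metric of $E$ to the fibers. In particular, every metric fiber bundle does. In general, distinct fibers need not be homeomorphic.

Fix $\sigma\in\PP(\Omega)$. Let $\Omega_a$ be the set of its atoms, and $\Omega_c\coloneqq\Omega\setminus\Omega_a$. Each $\m\in\PP(E)$ with $\pi_\sharp\m=\sigma$ has a $\sigma$-a.e.\ unique disintegration $\m=\int_\Omega\m^\omega d\sigma(\omega)$, where $\omega\mapsto\m^\omega$ is Borel and $\m^\omega(E_\omega)=1$ for $\sigma$-a.e.\ $\omega$. We often specify $\m$ through $\m^\bullet$. Let $\PP^\sigma_p(E)$ be the set of such $\m$ with $\m^\omega\in\PP_p(E_\omega)$ for $\sigma$-a.e.\ $\omega$.

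\begin{definition}
Let $1\le p,q\le\infty$. Following \cite{KT}, the \emph{disintegrated $(p,q)$-Monge--Kantorovich metric} between $\m,\n\in\PP^\sigma_p(E)$ is
\[
\MK_{p,q}(\m,\n)\coloneqq\|\mk_p(\m^\bullet,\n^\bullet)\|_{L^q(\sigma)}\in[0,\infty].
\]
We fix an arbitrary $\oo\in\PP^\sigma_p(E)$ and set $\PP^\sigma_{p,q}(E)\coloneqq\{\m\in\PP^\sigma_p(E)\mid\MK_{p,q}(\oo,\m)<\infty\}$.
\end{definition}
The space studied in \cite{KT} corresponds to the choice of $\oo$ in \cite[(2.1)]{KT}. Our results hold for every $\oo$, so no assumption on a structure group is needed.

A \emph{section} is a Borel map $a\colon\Omega\to E$ with $a(\omega)\in E_\omega$ for $\sigma$-a.e.\ $\omega$. A metric space is \emph{geodesic} if any two points $x,y$ are joined by a \emph{minimal geodesic}, that is, by a curve on $[0,1]$ whose Lipschitz constant is the distance from $x$ to $y$. We will use three conditions, the last of which concerns topological fibrations only.
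\begin{itemize}
\item[(G)] For any sections $a,b$, the points $a(\omega)$ and $b(\omega)$ are joined by a minimal geodesic of $E_\omega$ for $\sigma$-a.e.\ $\omega$.
\item[(G$_\infty$)] For any constant $D>0$ and any sections $a,b$ with $\dist(a,b)\le D$ $\sigma$-a.e., the points $a(\omega)$ and $b(\omega)$ are joined in $E_\omega$ by a curve of length at most $D$ for $\sigma$-a.e.\ $\omega$.
\item[(L)] For $\sigma$-a.e.\ $\omega$, the function $\dist\colon E\times E\to[0,\infty]$ is lower semi-continuous at every point of $E_\omega\times E_\omega$.
\end{itemize}

For the dual problem, let $p<\infty$ and let $\mathcal{A}_p$ be the set of pairs $(\Phi,\Psi)$ of bounded Borel functions on $E$ with
\begin{equation}\label{eqn: admissible}
-\Phi(u)-\Psi(v)\le\dist(u,v)^p\quad\text{for all }u,v\in E.
\end{equation}
For $0<r\le\infty$, let $\mathcal{Z}_r$ be the set of bounded Borel functions $\zeta\colon\Omega\to(0,\infty)$ with
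\[
\|\zeta\|_{L^{r'}(\sigma)}\le1\quad\text{if }r\ge1,\qquad\qquad \int_\Omega\zeta^{-\frac{r}{1-r}}d\sigma\le1\quad\text{if }r<1,
\]
where $r'$ is the H\"older conjugate of $r$. Given $\m$ and $\n$, we write
\[
\mathcal{D}(\zeta,\Phi,\Psi)\coloneqq-\int_E(\zeta\circ\pi)\Phi\, d\m-\int_E(\zeta\circ\pi)\Psi\, d\n.
\]

We can now state the main theorem.
\begin{theorem}\label{thm: main}
Let $(E,\Omega,\pi,\dist)$ be a Borel metric fibration, $\sigma\in\PP(\Omega)$, and $1\le p,q\le\infty$.
\begin{enumerate}
\item\label{main: complete} $(\PP^\sigma_{p,q}(E),\MK_{p,q})$ is a complete metric space. It is separable if and only if one of the following holds:
\begin{itemize}
\item[(a)] $p<\infty$ and $q<\infty$;
\item[(b)] $p<q=\infty$, and for each $\varepsilon>0$ the set $\{\omega\mid\diam E_\omega>\varepsilon\}$ is the union of a finite set and a $\sigma$-null set;
\item[(c)] $\sigma$-a.e.\ fiber is a single point.
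\end{itemize}
\item\label{main: geodesic} If $p=1$, this space is always geodesic. If $p>1$, it is geodesic if and only if
\[
\begin{cases}
E_\omega\text{ is geodesic for every }\omega\in\Omega_a,&\text{when }q=1,\\
\textup{(G)}\text{ holds},&\text{when }q>1\text{ and }(p,q)\ne(\infty,\infty),\\
\textup{(G$_\infty$)}\text{ holds},&\text{when }p=q=\infty.
\end{cases}
\]
\item\label{main: duality} Let $p<\infty$, $r\coloneqq q/p$, and $\m,\n\in\PP^\sigma_p(E)$. If $p\le q$, then
\begin{equation}\label{eqn: duality}
\MK_{p,q}(\m,\n)^p=\sup\{\mathcal{D}(\zeta,\Phi,\Psi)\mid(\Phi,\Psi)\in\mathcal{A}_p,\ \zeta\in\mathcal{Z}_r\}.
\end{equation}
If $q<p$, then
\begin{equation}\label{eqn: minimax}
\MK_{p,q}(\m,\n)^p=\sup_{(\Phi,\Psi)\in\mathcal{A}_p}\ \inf_{\zeta\in\mathcal{Z}_r}\mathcal{D}(\zeta,\Phi,\Psi)=\inf_{\zeta\in\mathcal{Z}_r}\ \sup_{(\Phi,\Psi)\in\mathcal{A}_p}\mathcal{D}(\zeta,\Phi,\Psi).
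\end{equation}
Moreover, there are Borel functions $\Phi,\Psi\colon E\to(-\infty,\infty]$ satisfying \eqref{eqn: admissible} such that for $\sigma$-a.e.\ $\omega$ we have $\Phi\in L^1(\m^\omega)$, $\Psi\in L^1(\n^\omega)$, and
\[
-\int_E\Phi\, d\m^\omega-\int_E\Psi\, d\n^\omega=\mk_p(\m^\omega,\n^\omega)^p.
\]
\item\label{main: continuous} Let the fibration be topological, $p<\infty$, and $p\le q$. Then \eqref{eqn: duality} holds for all $\m,\n\in\PP^\sigma_p(E)$ with the supremum restricted to continuous $\zeta$, $\Phi$, and $\Psi$ if and only if \textup{(L)} holds.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor: bundles}
For a metric fiber bundle, and for a Borel metric fibration with locally compact fibers, each of \textup{(G)} and \textup{(G$_\infty$)} is equivalent to $\sigma$-a.e.\ fiber being geodesic. In particular, for a metric fiber bundle with fiber $Y$:
\begin{itemize}
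\item $\PP^\sigma_{p,q}(E)$ is geodesic if and only if $Y$ is geodesic, or $p=1$, or $q=1$ and $\sigma$ has no atoms;
\item for $p<\infty$ and $p\le q$, the formula \eqref{eqn: duality} holds with continuous $\zeta$, $\Phi$, and $\Psi$.
\end{itemize}
\end{corollary}
Together with Remark~\ref{rem: second formula}, these results contain all of \cite[Theorem~1.5]{KT}. The change from \eqref{eqn: duality} to \eqref{eqn: minimax} cannot be avoided. For example, if $q<p$, $\sigma$ has no atoms, and (L) holds, then the weakly lower semi-continuous envelope of $\MK_{p,q}$ is exactly $\MK_{q,q}$ (Proposition~\ref{prop: relaxation}).

One would expect (G) to mean simply that almost every fiber is geodesic. Our second result shows that this can be neither proved nor refuted. Recall that a $\Sig$ set is a projection of a coanalytic set.
\begin{theorem}\label{thm: independence}
The following are equivalent.
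\begin{enumerate}
\item\label{ind: a} Every $\Sig$ subset of $[0,1]$ is Lebesgue measurable.
\item\label{ind: b} For every Borel metric fibration and every $\sigma$, condition \textup{(G)} implies that $\sigma$-a.e.\ fiber is geodesic.
\item\label{ind: c} The same implication holds whenever $E$ is a complete, separable metric space, $\pi\colon E\to[0,1]$ is a continuous surjection, the fibers carry the restricted metric, and $\sigma$ is Lebesgue measure.
\end{enumerate}
Hence \eqref{ind: b} and \eqref{ind: c} are independent of \textup{ZFC}, if \textup{ZFC} is consistent. Under the axiom of constructibility, there is a fibration as in \eqref{ind: c} in which no fiber is geodesic, although $\PP^\sigma_{p,q}(E)$ is geodesic for all $p$ and $q$.
\end{theorem}

Our third result shows that the base space cannot be discarded in turn. A \emph{leafwise metric} on a standard Borel space $E$ is a Borel function $\dist\colon E\times E\to[0,\infty]$ that satisfies the axioms of a metric, and whose \emph{leaves} $\{v\mid\dist(u,v)<\infty\}$ are complete and separable.
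\begin{theorem}\label{thm: dichotomy}
Let $\dist$ be a leafwise metric on $E$ and $1\le p<\infty$. The following are equivalent.
\begin{enumerate}
\item\label{dich: a} The leaves of $\dist$ are the nonempty fibers of a Borel map into a standard Borel space.
\item\label{dich: b} For every leafwise metric $\dist'$ with the same leaves as $\dist$, and all $\m,\n\in\PP(E)$ for which the left side below is finite,
\[
\inf_{\gamma\in\Pi(\m,\n)}\int_{E\times E}(\dist')^p\,d\gamma=\sup\left(-\int_E\Phi\,d\m-\int_E\Psi\,d\n\right),
\]
where the supremum is over bounded Borel $\Phi,\Psi$ with $-\Phi(u)-\Psi(v)\le\dist'(u,v)^p$.
\end{enumerate}
\end{theorem}

\subsection*{Motivation and literature}
Local triviality by isometries is a strong requirement. It typically fails for the level sets of a function, for the orbits of a compact group, and even for warped products. Transport along fibers makes sense in all of these cases, and Theorem~\ref{thm: main} applies to them.

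On product spaces, $\MK_{p,p}$ is the fibered, or conditional, Wasserstein distance. It was used for gradient flows by Peszek and Poyato \cite{PP}, and duality results in this setting appear in \cite{HHT,CHSW}. Barycenters for $\MK_{p,q}$ on metric fiber bundles are studied in \cite{KT2}. Patching the trivializations of a bundle along a Borel partition of $\Omega$ identifies $\PP^\sigma_{p,q}(E)$ with a space of $L^q$ maps into $\PP_p(Y)$. For $L^q$ maps with a fixed target, completeness and separability are characterized by S\'erieys and Trouv\'e \cite{ST}, and geodesics and the length structure for $q>1$ are described by S\'erieys \cite{Ser}; see also \cite{BMNN}. Thus for bundles, Theorem~\ref{thm: main}~\eqref{main: complete} and~\eqref{main: geodesic} overlap with these works. When the fibers vary there are no constant sections with which to test them, and the answer changes, as Theorem~\ref{thm: independence} and Example~\ref{ex: infinity} show.

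The closest work beyond bundles is that of Ledesma, Possobon, and Rodrigues \cite{LPR}. They consider $p=q=2$ on a foliated Riemannian manifold whose leaves are the fibers of a Borel map. They decompose the cost along the leaves, and on complete manifolds they obtain optimal plans and a Benamou--Brenier formula. Borel fields of Polish spaces are developed by Vaes and Wouters \cite{VW}, who include a dense sequence of sections in the definition. They show that such a sequence exists automatically off a null set, assuming $\boldsymbol{\Sigma}^1_1$-determinacy \cite[Proposition~2.5]{VW}. Lemma~\ref{lem: sections} proves this in ZFC.

Duality gaps for Borel costs with infinite values are analyzed in \cite{BS,BLS}. The gap in Theorem~\ref{thm: dichotomy} comes from the mechanism identified there: nearly all of the mass can be moved more cheaply than all of it. A different duality for equivalence relations, with a cost taking the values $0$ and $1$, is studied by Jaffe \cite{Jaffe}. Note that duality can hold for a particular leafwise metric, such as a lower semi-continuous one, when Theorem~\ref{thm: dichotomy}~\eqref{dich: a} fails.

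Several of our tools are borrowed. Measurable selection of optimal couplings is classical (see \cite{BM}), and changes of Polish topology are used in transport duality in \cite{BP}. The view of $\MK_{p,p}$ as a transport cost that is infinite across fibers appears in \cite{PP} and \cite[Proposition~4.4]{KT}. Lemma~\ref{lem: lifting} is a simple case of the superposition argument of Lisini \cite{Lisini}. Obtaining Borel colorings from the $\mathbb{G}_0$ dichotomy by a category argument is a standard method (see, for example, \cite{KW}). The construction of geodesics for $q=1$ is the familiar one in $L^1$, and Proposition~\ref{prop: relaxation} rests on the idea that maps are dense among Young measures.

Section~\ref{sec: prelim} collects the measurability results we need, and Theorem~\ref{thm: main} and Corollary~\ref{cor: bundles} are proved in Section~\ref{sec: proof}. Section~\ref{sec: further} contains the proofs of Theorems~\ref{thm: independence} and~\ref{thm: dichotomy} and the relaxation formula.

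\section{Preliminary results}\label{sec: prelim}
We fix a Borel metric fibration $(E,\Omega,\pi,\dist)$ and $\sigma\in\PP(\Omega)$. Unless another measure is named, ``a.e.'' refers to $\sigma$. We write $\N=\{1,2,\dots\}$, and $\D$ for the dyadic rationals in $[0,1]$.

We use the following facts from \cite{Kechris} without comment. Analytic sets are universally measurable. If $X$ is standard Borel then so is $\PP(X)$, and $(z,\mu)\mapsto\int f(z,x)d\mu(x)$ is Borel for every Borel $f\ge0$. A map between standard Borel spaces is Borel if its graph is, and an injective Borel map is a Borel isomorphism onto a Borel set. A Borel map from a standard Borel space to a Polish space is continuous for some Polish topology that induces the given Borel sets \cite[Theorem~13.11]{Kechris}.

\begin{remark}\label{rem: basic}
The $\dist$-balls of $E_\omega$ are Borel in $E$. By the facts above, the Borel sets of $(E_\omega,\dist)$ are therefore exactly the Borel subsets of $E$ contained in $E_\omega$.

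If $X$ is Polish, $c\colon X\times X\to[0,\infty]$ is lower semi-continuous, and $1\le p\le\infty$, then $\gamma\mapsto\|c\|_{L^p(\gamma)}$ is weakly lower semi-continuous; for $p=\infty$, take the supremum over finite $p$. By Prokhorov's theorem, $\inf_{\gamma\in\Pi(\mu,\nu)}\|c\|_{L^p(\gamma)}$ is attained and is weakly lower semi-continuous in $(\mu,\nu)$. In particular $\mk_\infty$ is complete, since a Cauchy sequence has an $\mk_1$ limit, and converges to it in $\mk_\infty$ by lower semi-continuity.
\end{remark}

We recall four results.
\begin{theorem}[Jankov--von Neumann, {\cite[Theorem~18.1]{Kechris}}]\label{thm: selection}
Let $X$ and $Z\neq\emptyset$ be standard Borel spaces, $\lambda\in\PP(X)$, and $S\subset X\times Z$ analytic. There is a Borel map $f\colon X\to Z$ with $(x,f(x))\in S$ for $\lambda$-a.e.\ $x$ in the projection of $S$.
\end{theorem}
\begin{lemma}[{\cite[Lemma~3.22]{Kallenberg}}]\label{lem: random}
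If $Z$ is standard Borel and $\omega\mapsto\gamma^\omega\in\PP(Z)$ is Borel, there is a Borel map $R\colon\Omega\times[0,1]\to Z$ such that each $R(\omega,\cdot)$ pushes Lebesgue measure forward to $\gamma^\omega$.
\end{lemma}
\begin{theorem}[{\cite[Theorem~5.10]{Villani}}]\label{thm: Kantorovich}
If $X$ is Polish, $c\colon X\times X\to[0,\infty]$ is lower semi-continuous, and $\mu,\nu\in\PP(X)$, then
\[
\min_{\gamma\in\Pi(\mu,\nu)}\int c\,d\gamma=\sup\left\{-\int\phi\,d\mu-\int\psi\,d\nu\ \Big|\ \phi,\psi\in C_b(X),\ -\phi(x)-\psi(y)\le c(x,y)\right\}.
\]
\end{theorem}
A set of vertices of a graph is \emph{independent} if no two of them are adjacent.
\begin{theorem}[{\cite[Section~6]{KST}}]\label{thm: G0}
There is a graph $\mathbb{G}_0$ on $\{0,1\}^\N$ with the following properties. Its connected components are the classes of eventual equality, and its independent Borel sets are meager. For every Borel graph $G$ on a Polish space $X$, either $X$ is a countable union of $G$-independent Borel sets, or there is a continuous map $\{0,1\}^\N\to X$ sending each edge of $\mathbb{G}_0$ to an edge of $G$.
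\end{theorem}

The next lemma takes the place of local trivializations.
\begin{lemma}\label{lem: sections}
There are a Borel set $\Omega'\subset\Omega$ of full measure and sections $\xi_i$, $i\in\N$, such that $\{\xi_i(\omega)\}_{i\in\N}$ is a dense subset of $E_\omega$ for every $\omega\in\Omega'$. Moreover, $E'\coloneqq\pi^{-1}(\Omega')$ has a Polish topology, inducing its Borel sets, for which $\dist$ is lower semi-continuous on $E'\times E'$.
\end{lemma}
\begin{proof}
Fix $\varepsilon>0$ and consider the Borel graph $G_\varepsilon\coloneqq\{\varepsilon<\dist<\infty\}$ on $E$. Suppose that a Borel map $\varphi\colon\{0,1\}^\N\to E$ sends edges of $\mathbb{G}_0$ to edges of $G_\varepsilon$. Then $\pi\circ\varphi$ is invariant under eventual equality. By the topological zero-one law \cite[Theorem~8.47]{Kechris}, applied to the preimages of countably many Borel sets that separate the points of $\Omega$, it takes a single value $\omega$ on a comeager set. Cover $E_\omega$ by countably many balls of radius $\varepsilon/2$. Their preimages under $\varphi$ are $\mathbb{G}_0$-independent Borel sets, hence meager, and yet they cover a comeager set. This is impossible.

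By Theorem~\ref{thm: G0}, for each $k\in\N$ the space $E$ is therefore a countable union of Borel sets that meet every fiber in a set of diameter at most $1/k$. Theorem~\ref{thm: selection} shows that sections exist. For each of the countably many sets $B$ just obtained, it also gives a section whose value lies in $B$ for a.e.\ $\omega\in\pi(B)$. These sections are dense in a.e.\ fiber, which proves the first claim.

Put $f_i(u)\coloneqq\dist(u,\xi_i(\pi(u)))$ for $u\in E'$. Give $\Omega$ a compatible Polish topology, and choose one on $E'$ for which $(\pi,f_1,f_2,\dots)\colon E'\to\Omega\times\mathbb{R}^\N$ is continuous. Then the set $\{\pi(u)=\pi(v)\}$ is closed, $\dist(u,v)=\sup_i|f_i(u)-f_i(v)|$ on it, and $\dist=\infty$ off it. So $\dist$ is lower semi-continuous.
\end{proof}

\begin{lemma}\label{lem: couplings}
Let $1\le p\le\infty$ and $\m,\n\in\PP^\sigma_p(E)$. Then $\mk_p(\m^\bullet,\n^\bullet)$ agrees a.e.\ with a Borel function, and there is a Borel map $\omega\mapsto\gamma^\omega\in\PP(E\times E)$ such that $\gamma^\omega$ is an optimal coupling for $\mk_p(\m^\omega,\n^\omega)$ for a.e.\ $\omega$. If $p<\infty$ and $\zeta\colon\Omega\to(0,\infty)$ is Borel, then
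\begin{equation}\label{eqn: global cost}
\min_{\gamma\in\Pi(\m,\n)}\int_{E\times E}\zeta(\pi(u))\,\dist(u,v)^p\,d\gamma(u,v)=\int_\Omega\zeta\,\mk_p(\m^\bullet,\n^\bullet)^p\,d\sigma.
\end{equation}
\end{lemma}
\begin{proof}
The set $C\coloneqq\{(\omega,\gamma)\mid\gamma\in\Pi(\m^\omega,\n^\omega)\}$ and the function $\gamma\mapsto\|\dist\|_{L^p(\gamma)}$ are Borel. Hence $\omega\mapsto\inf\{\|\dist\|_{L^p(\gamma)}\mid(\omega,\gamma)\in C\}$ has analytic strict sublevel sets, and agrees a.e.\ with a Borel function $f$. We obtain $\gamma^\bullet$ by applying Theorem~\ref{thm: selection} to $\{(\omega,\gamma)\in C\mid\|\dist\|_{L^p(\gamma)}\le f(\omega)\}$.

The cost of the coupling $\int\gamma^\omega d\sigma(\omega)$ is the right side of \eqref{eqn: global cost}. Conversely, a coupling of finite cost is concentrated on $\{\pi(u)=\pi(v)\}$. By uniqueness of disintegrations, its conditional measures with respect to $(u,v)\mapsto\pi(u)$ lie in $\Pi(\m^\omega,\n^\omega)$ for a.e.\ $\omega$, so its cost is at least the right side.
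\end{proof}

The following measures will be used to prove each necessity statement.
\begin{remark}\label{rem: test}
Let $a,b$ be sections that differ on a measurable set of positive measure. This set contains a Borel set $A$ with $\sigma(A)>0$ on which, for some constant $c>0$,
\[
a(\omega),b(\omega)\in E_\omega,\qquad c\le\dist(a(\omega),b(\omega))\le c^{-1},\qquad\mk_p(\oo^\omega,\delta_{a(\omega)})\le c^{-1}.
\]
For a Borel function $\lambda\colon A\to[0,1]$, we then define $\m[\lambda]\in\PP^\sigma_{p,q}(E)$ by
\[
\m[\lambda]^\omega\coloneqq(1-\lambda(\omega))\delta_{a(\omega)}+\lambda(\omega)\delta_{b(\omega)}\quad\text{for }\omega\in A,\qquad\m[\lambda]^\omega\coloneqq\oo^\omega\quad\text{for }\omega\notin A.
\]
\end{remark}

\section{Proof of Theorem~\ref{thm: main}}\label{sec: proof}
\subsection{Completeness and separability}
\begin{proof}[Proof of Theorem~\ref{thm: main}~\eqref{main: complete}]
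The metric axioms follow from those for $\mk_p$ and Minkowski's inequality.

\smallskip\noindent\textbf{(Completeness):}
It suffices to find a limit for a sequence with $\MK_{p,q}(\m_k,\m_{k+1})\le2^{-k}$. Let $g_k$ be a Borel version of $\sum_{j\ge k}\mk_p(\m_j^\bullet,\m_{j+1}^\bullet)$, so that $\|g_k\|_{L^q(\sigma)}\le2^{1-k}$. For a.e.\ $\omega$ we have $g_1(\omega)<\infty$, and then $\m_k^\omega$ converges to some $\mu\in\PP_p(E_\omega)$ with $\mk_p(\m_k^\omega,\mu)\le g_k(\omega)$. Thus the Borel set
\[
\left\{(\omega,\mu,(\gamma_k)_{k\in\N})\mid\gamma_k\in\Pi(\m_k^\omega,\mu)\text{ and }\|\dist\|_{L^p(\gamma_k)}\le g_k(\omega)\text{ for all }k\right\}
\]
in $\Omega\times\PP(E)\times\PP(E\times E)^\N$ projects onto a set of full measure. Let $\m^\omega$ be the $\mu$-component of a selection given by Theorem~\ref{thm: selection}. Then $\m^\omega\in\PP_p(E_\omega)$ a.e., and $\MK_{p,q}(\m_k,\m)\le2^{1-k}$.

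\smallskip\noindent\textbf{(Separability, sufficiency):}
Assume (a). For each finite convex combination $\mu^\bullet$ of the $\delta_{\xi_i(\bullet)}$ with rational weights and each $N\in\N$, consider the measure given by $\mu^\omega$ where $\mk_p(\oo^\omega,\mu^\omega)\le N$, and by $\oo^\omega$ elsewhere. List these measures as $\n_2,\n_3,\dots$ and put $\n_1\coloneqq\oo$. Since $p<\infty$, the set $\{\n_j^\omega\}_{j\in\N}$ is dense in $\PP_p(E_\omega)$ for a.e.\ $\omega$. For $\m\in\PP^\sigma_{p,q}(E)$, dominated convergence gives $\min_{j\le k}\mk_p(\m^\bullet,\n_j^\bullet)\to0$ in $L^q(\sigma)$ as $k\to\infty$. So the measures given by $\sum_{j\le k}\one_{A_j}\n_j^\bullet$, with $\{A_j\}_{j\le k}$ a Borel partition of $\Omega$, are dense. Each $\mk_p(\n_i^\bullet,\n_j^\bullet)$ is essentially bounded, so they remain dense when the $A_j$ are taken from a fixed countable algebra generating the Borel sets.

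Assume (b) and fix $\varepsilon>0$. Every element of $\PP^\sigma_{p,q}(E)$ is within $\varepsilon$ of one that agrees with $\oo$ except over the finitely many atoms with $\diam E_\omega>\varepsilon$. Elements of the latter kind form a finite product of separable spaces. Since $\varepsilon$ is arbitrary, $\PP^\sigma_{p,q}(E)$ is separable. Under (c), the space is a point.

\smallskip\noindent\textbf{(Separability, necessity):}
Let $p=\infty$ and suppose (c) fails. Then Remark~\ref{rem: test} applies to two of the sections $\xi_i$. The measures $\m[\lambda]$ with constant $\lambda\in[0,1]$ have mutual distances at least $c\|\one_A\|_{L^q(\sigma)}$, so the space is not separable.

Let $p<q=\infty$ and suppose (b) fails for some $\varepsilon$. By Lemma~\ref{lem: sections} the set $\{\omega\mid\diam E_\omega>\varepsilon\}$ is measurable, so it contains disjoint Borel sets $A_k$, $k\in\N$, of positive measure. For a.e.\ $\omega$ in their union, some $i$ satisfies $\mk_p(\oo^\omega,\delta_{\xi_i(\omega)})>\varepsilon/2$. By continuity there is then a rational $\lambda\in[0,1]$ such that $\n^\omega\coloneqq(1-\lambda)\oo^\omega+\lambda\delta_{\xi_i(\omega)}$ satisfies $\varepsilon/4<\mk_p(\oo^\omega,\n^\omega)<\varepsilon/2$. Choosing the first such pair $(i,\lambda)$ in a fixed enumeration makes $\n^\bullet$ Borel off a null set. For $S\subset\N$, take $\n^\omega$ on $\bigcup_{k\in S}A_k$ and $\oo^\omega$ elsewhere. This gives uncountably many elements of $\PP^\sigma_{p,\infty}(E)$ at mutual distances at least $\varepsilon/4$.
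\end{proof}

\subsection{Existence of geodesics}
We first recover a curve of points from a curve of measures. We use the convention $\lambda^{1/\infty}=1$ for $\lambda>0$.
\begin{lemma}\label{lem: lifting}
Let $(X,\dist_X)$ be complete and separable, $1<p\le\infty$, $0<\lambda\le1$, and let $x,y\in X$ be distinct. Suppose $(\mu_t)_{t\in\D}\subset\PP_p(X)$ satisfies
\[
\mu_0=\delta_x,\qquad\mu_1=(1-\lambda)\delta_x+\lambda\delta_y,\qquad\mk_p(\mu_s,\mu_t)\le\lambda^{1/p}L|s-t|\quad\text{for }s,t\in\D.
\]
Then $x$ and $y$ are joined by a curve of length at most $L$.
\end{lemma}
\begin{proof}
For $\rho\in X^\D$, let $v_k\rho$ be the step function on $[0,1)$ equal to $2^k\dist_X(\rho((i-1)2^{-k}),\rho(i2^{-k}))$ on $[(i-1)2^{-k},i2^{-k})$, and put $N_k(\rho)\coloneqq\|v_k\rho\|_{L^p(0,1)}$. Each $N_k$ is continuous, and $N_k\le N_{k+1}$ by the triangle and Jensen inequalities.

The set of $\Gamma\in\PP(X^\D)$ with marginals $(\mu_t)_{t\in\D}$ is weakly compact. The conditions $\|N_k\|_{L^p(\Gamma)}\le\lambda^{1/p}L$ define a decreasing sequence of closed subsets of it. Each is nonempty: glue optimal couplings of consecutive measures $\mu_{i2^{-k}}$, and take the other coordinates independent. Hence some $\Gamma$ satisfies $\|\sup_kN_k\|_{L^p(\Gamma)}\le\lambda^{1/p}L$. The set $\{\rho(0)=x,\ \rho(1)=y\}$ has $\Gamma$-measure $\lambda$, so it contains a $\rho$ with $\sup_kN_k(\rho)\le L$. For $s<t$ in $\D$ and large $k$,
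\[
\dist_X(\rho(s),\rho(t))\le\int_s^tv_k\rho\le L(t-s)^{1-\frac1p}.
\]
As $p>1$, $\rho$ extends continuously to $[0,1]$. By the first inequality, every inscribed polygon with dyadic parameters has length at most $L$, and hence so does $\rho$.
\end{proof}

Let $J$ be the set of $(u,v,L)\in E\times E\times[0,\infty)$ such that $u$ and $v$ are joined in a fiber by a curve of length at most $L$. Since the fibers are complete, $(u,v,L)\in J$ if and only if there is $\rho\in E^\D$ with
\begin{equation}\label{eqn: dyadic curve}
\rho(0)=u,\qquad\rho(1)=v,\qquad\dist(\rho(s),\rho(t))\le L|s-t|\quad\text{for }s,t\in\D.
\end{equation}
Hence $J$ is analytic.

\begin{proof}[Proof of Theorem~\ref{thm: main}~\eqref{main: geodesic}]
\textbf{(Sufficiency):}
Let $\m_0,\m_1\in\PP^\sigma_{p,q}(E)$ be distinct, $f\coloneqq\mk_p(\m_0^\bullet,\m_1^\bullet)$, and $D\coloneqq\|f\|_{L^q(\sigma)}$. We must join them by a curve with $\MK_{p,q}(\m_s,\m_t)\le D|s-t|$. If $p=1$, the curve $(1-t)\m_0+t\m_1$ has this property.

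Assume (G), with $p$ and $q$ arbitrary, and put $L(u,v)\coloneqq\dist(u,v)$; or else assume $p=q=\infty$ and (G$_\infty$), and put $L(u,v)\coloneqq D$. Take $\gamma^\bullet$ from Lemma~\ref{lem: couplings}, let $\gamma\coloneqq\int\gamma^\omega d\sigma(\omega)$, and represent $\gamma^\bullet$ by a map $R\colon\Omega\times[0,1]\to E\times E$ as in Lemma~\ref{lem: random}. By Fubini's theorem, for Lebesgue-a.e.\ $\tau$ the map $R(\cdot,\tau)$ is a pair of sections, which in the second case are a.e.\ at distance at most $D$. For these $\tau$, our assumption says that $R(\omega,\tau)$ lies in the analytic set $\{(u,v)\mid(u,v,L(u,v))\in J\}$ for a.e.\ $\omega$. By Fubini's theorem again, this set has full $\gamma$-measure.

Theorem~\ref{thm: selection} now gives a Borel map $(u,v)\mapsto\rho_{u,v}\in E^\D$ that satisfies \eqref{eqn: dyadic curve} with $L=L(u,v)$ on a Borel set of full $\gamma$-measure. On this set, let $e_t(u,v)$ be the value at $t\in[0,1]$ of the continuous extension of $\rho_{u,v}$. It is the unique $w\in E$ with $\dist(w,\rho_{u,v}(s))\le L(u,v)|s-t|$ for all $s\in\D$. So $e_t$ has a Borel graph and is Borel. Set $\m_t^\omega\coloneqq(e_t)_\sharp\gamma^\omega$. This curve has the required endpoints, and for a.e.\ $\omega$,
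\[
\mk_p(\m_s^\omega,\m_t^\omega)\le|s-t|\,\|L\|_{L^p(\gamma^\omega)}.
\]
The last factor is $f(\omega)$ in the first case and $D$ in the second, so we have a minimal geodesic.

Finally let $q=1$, and assume the fibers over $\Omega_a$ are geodesic. For $\omega\in\Omega_a$, the case just proved, with $\delta_\omega$ in place of $\sigma$, gives a minimal geodesic $(\m_t^\omega)_{t\in[0,1]}$ in $\PP_p(E_\omega)$. The finite measure $f\sigma$ has no atoms on $\Omega_c$. So there is an increasing family of Borel sets $(A_t)_{t\in[0,1]}$ with $A_0=\emptyset$, $A_1=\Omega_c$, and $\int_{A_t}f\,d\sigma=t\int_{\Omega_c}f\,d\sigma$. Put $\m_t^\omega\coloneqq\m_1^\omega$ on $A_t$, and $\m_t^\omega\coloneqq\m_0^\omega$ on $\Omega_c\setminus A_t$. Then $\MK_{p,1}(\m_s,\m_t)=D|s-t|$.

\smallskip\noindent\textbf{(Necessity):}
Let $p>1$ and suppose the stated condition fails. As $J$ is universally measurable, there are sections $a,b$ and a Borel set $A$ of positive measure with
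\begin{equation}\label{eqn: bad pairs}
(a(\omega),b(\omega),L(\omega))\notin J\quad\text{for }\omega\in A.
\end{equation}
Here $L\coloneqq\dist(a,b)$ unless $p=q=\infty$, in which case $L$ is a constant with $\dist(a,b)\le L$ on $A$. If $q=1$, then $A$ consists of one atom. We have $a\ne b$ on $A$, so we may shrink $A$ to be as in Remark~\ref{rem: test}. Put $\lambda\coloneqq(c/\dist(a,b))^p$ if $p<\infty$, and $\lambda\coloneqq1$ if $p=\infty$. Let $\m_0\coloneqq\m[0]$ and $\m_1\coloneqq\m[\lambda]$. Then $f\coloneqq\mk_p(\m_0^\bullet,\m_1^\bullet)$ equals $\lambda^{1/p}\dist(a,b)$ on $A$ and vanishes elsewhere.

Suppose $(\m_t)_{t\in[0,1]}$ is a minimal geodesic between these measures. We claim that for $s<t$ in $\D$,
\begin{equation}\label{eqn: fiberwise speed}
\mk_p(\m_s^\omega,\m_t^\omega)\le\lambda(\omega)^{1/p}L(\omega)(t-s)\quad\text{for a.e.\ }\omega\in A.
\end{equation}
If $q=\infty$, then $\lambda^{1/p}L$ is a constant no smaller than $\|f\|_{L^\infty(\sigma)}$, and the claim follows. If $q=1$ and $A=\{\omega\}$, it follows from
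\[
\sigma(A)\mk_p(\m_s^\omega,\m_t^\omega)\le\MK_{p,1}(\m_s,\m_t)=(t-s)\sigma(A)f(\omega).
\]
If $1<q<\infty$, let $f_1$, $f_2$, $f_3$ be $\mk_p(\m_0^\bullet,\m_s^\bullet)$, $\mk_p(\m_s^\bullet,\m_t^\bullet)$, $\mk_p(\m_t^\bullet,\m_1^\bullet)$. Then $f\le f_1+f_2+f_3$, while the $L^q(\sigma)$ norms of the $f_i$ add up to that of $f$. So $f=f_1+f_2+f_3$ a.e., and by strict convexity of $L^q(\sigma)$ each $f_i$ is a multiple of $f$. Comparing norms gives $f_2=(t-s)f$, which proves \eqref{eqn: fiberwise speed}.

Since $\D$ is countable, Lemma~\ref{lem: lifting} applies in $E_\omega$ for a.e.\ $\omega\in A$. This contradicts \eqref{eqn: bad pairs}.
\end{proof}

\subsection{Duality}
Throughout this subsection $p<\infty$ and $r=q/p$. For $\m,\n\in\PP^\sigma_p(E)$, let $F$ be a finite, nonnegative Borel version of $\mk_p(\m^\bullet,\n^\bullet)^p$. We write $\|f\|_r\coloneqq\|f\|_{L^r(\sigma)}$, also when $r<1$, so that $\MK_{p,q}(\m,\n)^p=\|F\|_r$. For $(\Phi,\Psi)\in\mathcal{A}_p$, put
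\[
H_{\Phi,\Psi}(\omega)\coloneqq-\int_E\Phi\,d\m^\omega-\int_E\Psi\,d\n^\omega.
\]
Then $H_{\Phi,\Psi}\le F$ a.e., and $\mathcal{D}(\zeta,\Phi,\Psi)=\int_\Omega\zeta H_{\Phi,\Psi}\,d\sigma$.

\begin{lemma}\label{lem: maximizing}
There are $(\Phi_k,\Psi_k)\in\mathcal{A}_p$ such that the functions $H_k\coloneqq H_{\Phi_k,\Psi_k}$ are nonnegative and increase to $F$ a.e.
\end{lemma}
\begin{proof}
Take $\Omega'$, $E'$, and the topology from Lemma~\ref{lem: sections}. Let $A_N\coloneqq\Omega'\cap\{F\le N\}$, for those $N\in\N$ with $\sigma(A_N)>0$. Apply Theorem~\ref{thm: Kantorovich} on $E'$ to the cost $\dist^p$ and the normalized restrictions of $\m$ and $\n$ to $\pi^{-1}(A_N)$. By \eqref{eqn: global cost}, the optimal cost is the mean of $F$ over $A_N$. Extending the potentials by zero off $E'$, we obtain $(\Phi^N,\Psi^N)\in\mathcal{A}_p$ with
\[
\int_{A_N}(F-H_{\Phi^N,\Psi^N})\,d\sigma<\frac1N.
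\]
On each fiber $E_\omega$, let $(\Phi_k,\Psi_k)$ be the first pair that maximizes $H_{\Phi,\Psi}(\omega)$ among $(0,0)$ and the $(\Phi^N,\Psi^N)$ with $N\le k$. The constraint \eqref{eqn: admissible} only relates points of the same fiber, so $(\Phi_k,\Psi_k)\in\mathcal{A}_p$. The conclusion follows since the $A_N$ increase to $\Omega'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: main}~\eqref{main: duality}]
For every Borel function $f\colon\Omega\to[0,\infty)$,
\begin{equation}\label{eqn: Holder}
\|f\|_r=\sup_{\zeta\in\mathcal{Z}_r}\int_\Omega\zeta f\,d\sigma\quad\text{if }r\ge1,\qquad\|f\|_r=\inf_{\zeta\in\mathcal{Z}_r}\int_\Omega\zeta f\,d\sigma\quad\text{if }r<1.
\end{equation}
The first identity is standard. For the second, H\"older's inequality gives $\|f\|_r\le\|\zeta f\|_1\|1/\zeta\|_{r/(1-r)}$. If $\|f\|_r<\infty$, the weight $\zeta=((f+\varepsilon)/\|f+\varepsilon\|_r)^{r-1}$ lies in $\mathcal{Z}_r$ and satisfies $\int\zeta f\,d\sigma\le\|f+\varepsilon\|_r$, and we let $\varepsilon\downarrow0$.

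By Lemma~\ref{lem: maximizing} and monotone convergence, $\sup_{\mathcal{A}_p}\mathcal{D}(\zeta,\cdot,\cdot)=\int\zeta F\,d\sigma$ for each $\zeta\in\mathcal{Z}_r$. With \eqref{eqn: Holder}, this proves \eqref{eqn: duality}. For $r<1$ it gives
\[
\|F\|_r=\inf_{\mathcal{Z}_r}\sup_{\mathcal{A}_p}\mathcal{D}\ge\sup_{\mathcal{A}_p}\inf_{\mathcal{Z}_r}\mathcal{D}\ge\sup_k\|H_k\|_r=\|F\|_r,
\]
which is \eqref{eqn: minimax}.

We turn to optimal potentials. We work over a Borel set of full measure on which $\m^\omega,\n^\omega\in\PP_p(E_\omega)$ and $0\le H_k(\omega)\uparrow F(\omega)=\mk_p(\m^\omega,\n^\omega)^p$, and set $\Phi=\Psi=0$ on the remaining fibers. Subtracting a bounded Borel function of $\pi$ from $\Phi_k$ and adding it to $\Psi_k$, we may assume $\int\Phi_k\,d\m^\omega=0$ and $\int\Psi_k\,d\n^\omega=-H_k(\omega)\le0$. Integrating \eqref{eqn: admissible} in one variable gives, for $u,v\in E_\omega$,
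\[
-\Phi_k(u)\le\alpha(u)\coloneqq\int_E\dist(u,\cdot)^p\,d\n^\omega,\qquad-\Psi_k(v)\le\beta(v)\coloneqq\int_E\dist(\cdot,v)^p\,d\m^\omega.
\]
The Borel functions $\alpha$ and $\beta$ are finite, with $\alpha\in L^1(\m^\omega)$ and $\beta\in L^1(\n^\omega)$.

By \cite[Lemma~A1.1]{DS}, for any nonnegative random variables $f_k$ there are convex combinations $f_k'$ of $f_k,f_{k+1},\dots$ that converge almost surely in $[0,\infty]$. Apply this to $(\Phi_k+\alpha,\Psi_k+\beta)$, viewed as one function on the disjoint union of $(E,\m/2)$ and $(E,\n/2)$. We get $(\Phi_k',\Psi_k')\in\mathcal{A}_p$ with $H_{\Phi_k',\Psi_k'}\to F$, such that $\Phi_k'$ converges $\m$-a.e.\ and $\Psi_k'$ converges $\n$-a.e. The functions $\Phi\coloneqq\limsup_k\Phi_k'\ge-\alpha$ and $\Psi\coloneqq\limsup_k\Psi_k'\ge-\beta$ satisfy \eqref{eqn: admissible}. For a.e.\ $\omega$, Fatou's lemma gives
\[
\int_E\Phi\,d\m^\omega+\int_E\Psi\,d\n^\omega\le-F(\omega).
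\]
So both functions are integrable on the fiber, and \eqref{eqn: admissible} forces equality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: main}~\eqref{main: continuous}]
Let $\dist_*$ be the lower semi-continuous envelope of $\dist$ on $E\times E$. It is infinite off the closed set $\{\pi(u)=\pi(v)\}$, and (L) says that $\dist_*=\dist$ on $E_\omega\times E_\omega$ for a.e.\ $\omega$.

Assume (L). Then $\dist_*=\dist$ almost everywhere for each $\gamma\in\Pi(\m,\n)$. Let $\zeta\in\mathcal{Z}_r$ be continuous with $\inf\zeta>0$. Apply Theorem~\ref{thm: Kantorovich} to the cost $\zeta(\pi(u))\dist_*(u,v)^p$, and divide the potentials by $\zeta\circ\pi$. By \eqref{eqn: global cost}, the supremum of $\mathcal{D}(\zeta,\cdot,\cdot)$ over continuous pairs in $\mathcal{A}_p$ is $\int\zeta F\,d\sigma$. If $r=1$, we take $\zeta\equiv1$. If $r>1$, then $C_b(\Omega)$ is dense in $L^{r'}(\sigma)$, so every element of $\mathcal{Z}_r$ is an a.e.\ limit of continuous elements of $\mathcal{Z}_r$ with positive infimum. Fatou's lemma and \eqref{eqn: Holder} then give the formula.

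Suppose (L) fails. Then the Borel set $\{\dist_*<\dist\}$ projects to a subset of $\Omega$ of positive measure. By Theorem~\ref{thm: selection}, there are sections $a,b$, a constant $\vartheta\in(0,1)$, and a set $A$ as in Remark~\ref{rem: test}, with $\dist_*(a,b)^p\le\vartheta\,\dist(a,b)^p$ on $A$. Take $\m=\m[0]$ and $\n=\m[1]$. A continuous pair in $\mathcal{A}_p$ satisfies \eqref{eqn: admissible} with $\dist_*$ in place of $\dist$, so $H_{\Phi,\Psi}\le\vartheta F$ a.e. The restricted supremum is thus at most $\vartheta\|F\|_r$, while $0<\|F\|_r<\infty$.
\end{proof}

\begin{remark}\label{rem: second formula}
For bounded Borel $\Psi$, the function $S_p\Psi(u)\coloneqq\sup_{v\in E_{\pi(u)}}(-\dist(u,v)^p-\Psi(v))$ is bounded and universally measurable, and it is the least $\Phi$ satisfying \eqref{eqn: admissible}. In the setting of Theorem~\ref{thm: main}~\eqref{main: continuous}, assume that (L) holds and $E$ is locally compact. Given a continuous pair in $\mathcal{A}_p$, we may add opposite constants so that $\Psi\le0$. If $\chi_k\in C_c(E)$ and $0\le\chi_k\uparrow1$, then $S_p(\chi_k\Psi)\le\Phi$. By dominated convergence, \eqref{eqn: duality} holds with continuous $\zeta$ and the pairs $(S_p\Psi,\Psi)$, $\Psi\in C_c(E)$. This implies the second formula in \cite[Theorem~1.5~(3)]{KT}, where $\Psi$ ranges over a class between $C_c(E)$ and $C_b(E)$.
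\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor: bundles}]
If a.e.\ fiber is geodesic then (G) holds, and (G) implies (G$_\infty$). So assume (G$_\infty$). For a bundle, patching countably many trivializations gives a Borel map $\Xi\colon\Omega\times Y\to E$ such that each $\Xi(\omega,\cdot)$ is an isometry onto $E_\omega$. Testing with the sections $\Xi(\cdot,y)$ and $\Xi(\cdot,y')$ and with $D=\dist_Y(y,y')$ shows that $Y$ is geodesic.

For a general fibration, test with rational $D$, with $a=\xi_i$, and with $b$ equal to $\xi_j$ where $\dist(\xi_i,\xi_j)\le D$ and to $\xi_i$ elsewhere. We find that in a.e.\ fiber a dense set of pairs, hence every pair, has approximate midpoints. A complete space with this property is a length space, and is geodesic if it is locally compact \cite[Theorems~2.4.16 and~2.5.23]{BBI}. The remaining claims follow from Theorem~\ref{thm: main}, since bundles satisfy (L).
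\end{proof}

\section{Further properties of disintegrated Monge--Kantorovich metrics}\label{sec: further}
\subsection{Geodesic spaces with non-geodesic fibers}
We begin with a construction that turns surjectivity of an affine map into the existence of geodesics. Let $W$ and $Y\ne\emptyset$ be complete, separable, convex subsets of normed spaces, with $\diam W\le1$, and let $\theta\colon W\to Y$ be continuous and affine. We allow $W=\emptyset$. Set
\[
X(W)\coloneqq(\{0,1\}\times Y)\sqcup((0,1)\times W).
\]
A point $x\in X(W)$ has coordinates $t\in[0,1]$ and $y\in Y$, where $y\coloneqq\theta(w)$ if $x=(t,w)$ with $0<t<1$. With $h(t)\coloneqq\min\{t,1-t\}$, define
\[
\dist_X(x,x')\coloneqq|t-t'|+\|y-y'\|+\min\{h(t),h(t')\}\|w-w'\|,
\]
where the last term is zero if $t$ or $t'$ lies in $\{0,1\}$.

\begin{lemma}\label{lem: cylinder}
$(X(W),\dist_X)$ is a complete, separable metric space. Any two of its points are joined by a minimal geodesic, except possibly $(0,y)$ and $(1,y')$ with $y,y'\notin\theta(W)$. If $y\notin\theta(W)$, no minimal geodesic joins $(0,y)$ to $(1,y)$. Thus $X(W)$ is geodesic if and only if $\theta(W)=Y$.
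\end{lemma}
\begin{proof}
We check that $\dist_X(x,x')\le\dist_X(x,x'')+\dist_X(x'',x')$. Put $\eta\coloneqq\min\{h(t),h(t')\}$. If $h(t'')\ge\eta$, the inequality holds term by term. Suppose $h(t'')<\eta$. Since $h$ is concave and $1$-Lipschitz, $t''$ lies at distance at least $\eta-h(t'')$ from the interval between $t$ and $t'$. So the first terms on the right exceed the first term on the left by at least $2(\eta-h(t''))$. The last terms fall short by at most $\eta-h(t'')$, since $\diam W\le1$. The other metric axioms and separability are clear.

Along a Cauchy sequence, the coordinates $t$ and $y$ converge. If the limit of $t$ is $0$ or $1$, the sequence converges to the corresponding point of $\{0,1\}\times Y$. Otherwise the coordinate $w$ is Cauchy as well. So $X(W)$ is complete.

Write $[t,w]$ for $(t,w)$ if $0<t<1$, and for $(t,\theta(w))$ if $t\in\{0,1\}$. Each curve $t\mapsto[t,w]$ has unit speed. Let $x'=[t',w']$, and let $x$ be any point with $h(t)\le h(t')$. Move along the straight segment in $\{t\}\times Y$ or $\{t\}\times W$ from $x$ to $[t,w']$, and then along $s\mapsto[s,w']$ to $x'$. This path has length $\dist_X(x,x')$. Two points of $\{0\}\times Y$, or of $\{1\}\times Y$, are joined by a straight segment. Only the stated pairs remain. Finally, a midpoint of $(0,y)$ and $(1,y)$ must have coordinates $1/2$ and $y$, which forces $y\in\theta(W)$.
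\end{proof}

The first application shows, in ZFC, that the case $p=q=\infty$ needs its own criterion.
\begin{example}\label{ex: infinity}
Let $W=\PP(\N)$ with half the $\ell^1$ distance, $Y=[0,1]$, and $\theta(w)=\sum_nw_n/n$, so that $\theta(W)=(0,1]$. The only pair in $X(W)$ not joined by a minimal geodesic is $(0,0),(1,0)$. These points are at distance $1$, and are joined by curves of length $1+2/n$ for every $n$. Let $\Omega=[1,2]$ with Lebesgue measure, let $E=\Omega\times X(W)$, and give $E_\omega$ the metric $\omega\,\dist_X$. Then no fiber is geodesic, and (G) fails. But (G$_\infty$) holds, because for a given $D$ only the fiber over $\omega=D$ can violate it. So for $p,q>1$, the space $\PP^\sigma_{p,q}(E)$ is geodesic exactly when $p=q=\infty$.
\end{example}

\begin{lemma}\label{lem: coding}
For every $\Sig$ set $A\subset[0,1]$, there is a fibration as in Theorem~\ref{thm: independence}~\eqref{ind: c} such that $E_\omega$ is geodesic if and only if $\omega\notin A$. If $A$ has inner measure zero, this fibration satisfies \textup{(G)}.
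\end{lemma}
\begin{proof}
Give $\mathcal{N}\coloneqq\N^\N$ and $\mathcal{N}^2$ compatible complete metrics bounded by $1$. There is a closed set $C\subset[0,1]\times\mathcal{N}^2$ such that $\omega\in A$ if and only if, for some $z\in\mathcal{N}$, no $z'\in\mathcal{N}$ has $(\omega,z,z')\in C$. In other words, $\omega\notin A$ exactly when the slice $C_\omega\subset\mathcal{N}^2$ projects onto the first factor.

Let $W\coloneqq\PP(\mathcal{N}^2)$ and $Y\coloneqq\PP(\mathcal{N})$ with the metrics $\mk_1$, which are induced by norms by the Kantorovich--Rubinstein formula. Let $\theta$ take the first marginal. The set $W_\omega\coloneqq\{w\in W\mid w(C_\omega)=1\}$ is closed and convex. If $\omega\notin A$, then $\theta(W_\omega)=Y$ by Theorem~\ref{thm: selection}. If $\omega\in A$, then $\theta(W_\omega)$ misses a Dirac measure. Define
\[
E\coloneqq\{(\omega,x)\in[0,1]\times X(W)\mid x\in X(W_\omega)\},
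\]
with the sum metric and the projection to $[0,1]$. This set is closed. Indeed, it contains $[0,1]\times\{0,1\}\times Y$, and if $\omega_k\to\omega$ and $W_{\omega_k}\ni w_k\to w$, then $(\delta_\omega\otimes w)(C)=1$ because $C$ is closed. The first claim now follows from Lemma~\ref{lem: cylinder}.

For sections $a,b$, the set of $\omega$ with $(a(\omega),b(\omega),\dist(a(\omega),b(\omega)))\notin J$ is measurable, and is contained in $A$ up to a null set. It is therefore null if $A$ has inner measure zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: independence}]
Assume \eqref{ind: a}. By the isomorphism theorem for measures \cite[Theorem~17.41]{Kechris}, every $\Sig$ subset of $\Omega$ is $\sigma$-measurable. The set
\[
B\coloneqq\{(\omega,u,v)\mid u,v\in E_\omega,\ (u,v,\dist(u,v))\notin J\}
\]
is coanalytic, and its projection $A\subset\Omega$ consists of the points with non-geodesic fiber. By Kond\^o's uniformization theorem \cite[Theorem~36.14]{Kechris}, $B$ contains a coanalytic set that is the graph of a map $g\colon A\to E\times E$. Preimages of Borel sets under $g$ are $\Sig$, hence measurable. So $A$ is measurable, and $g$ agrees a.e.\ on $A$ with a pair of sections. Now (G) gives $\sigma(A)=0$, which proves \eqref{ind: b}.

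Clearly \eqref{ind: b} implies \eqref{ind: c}. If \eqref{ind: a} fails, take a nonmeasurable $\Sig$ set and remove from it a Borel subset of maximal measure. What remains is a $\Sig$ set of inner measure zero that is not null. By Lemma~\ref{lem: coding}, \eqref{ind: c} fails.

Under the axiom of constructibility, $[0,1]$ has a well-ordering $\prec$, with countable proper initial segments, such that $\{(s,t)\mid s\prec t\}$ and its complement are both $\Sig$ \cite[Chapter~25]{Jech}. By Fubini's theorem, both sets have inner measure zero. A measure-preserving Borel isomorphism $[0,1]^2\to[0,1]$ turns them into a partition of $[0,1]$ into two $\Sig$ sets of inner measure zero. In particular \eqref{ind: a} fails. Apply Lemma~\ref{lem: coding} to both sets, and take the fiberwise product of the two fibrations, with the sum metric. It satisfies (G), and hence (G$_\infty$), because both factors satisfy (G). By Theorem~\ref{thm: main}, all its spaces $\PP^\sigma_{p,q}(E)$ are geodesic. Each fiber has a non-geodesic factor, and so is not geodesic, since a minimal geodesic from $(x,z)$ to $(x',z)$ projects to one from $x$ to $x'$.

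On the other hand, \eqref{ind: a} follows from Martin's axiom together with the negation of the continuum hypothesis \cite{MS}. This hypothesis and the axiom of constructibility are each consistent relative to ZFC (see \cite{Jech}), which gives the independence.
\end{proof}

\subsection{Relaxation when $q<p$}
For $p\le q$ and $p<\infty$, Theorem~\ref{thm: main}~\eqref{main: continuous} shows that $\MK_{p,q}$ is weakly lower semi-continuous under (L), extending \cite[Corollary~4.2]{KT}. For $q<p$ we can compute by how much this fails.
\begin{proposition}\label{prop: relaxation}
Let the fibration be topological and satisfy \textup{(L)}, and let $1\le q<p\le\infty$. For $\m,\n\in\PP^\sigma_p(E)$,
\[
\inf\left\{\liminf_{k\to\infty}\MK_{p,q}(\m_k,\n_k)^q\right\}=\int_{\Omega_c}\mk_q(\m^\bullet,\n^\bullet)^q\,d\sigma+\int_{\Omega_a}\mk_p(\m^\bullet,\n^\bullet)^q\,d\sigma,
\]
where the infimum is over sequences in $\PP^\sigma_p(E)$ with $\m_k\to\m$ and $\n_k\to\n$ weakly.
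\end{proposition}
\begin{proof}
For a Borel set $A\subset\Omega$, the restrictions of such sequences to $\pi^{-1}(A)$ also converge weakly. This follows by approximating $\one_A$ in $L^1(\sigma)$ by bounded continuous functions, as all the measures project to $\sigma$. We apply Remark~\ref{rem: basic} with the cost $\dist_*$ to the normalized restrictions. When $A=\{\omega\}$ is an atom, this gives $\liminf_k\mk_p(\m_k^\omega,\n_k^\omega)\ge\mk_p(\m^\omega,\n^\omega)$. When $A=\Omega_c$, by \eqref{eqn: global cost} it gives
\[
\liminf_{k\to\infty}\int_{\Omega_c}\mk_q(\m_k^\bullet,\n_k^\bullet)^q\,d\sigma\ge\int_{\Omega_c}\mk_q(\m^\bullet,\n^\bullet)^q\,d\sigma.
\]
Since $\mk_p\ge\mk_q$, Fatou's lemma on $\Omega_a$ yields the inequality $\ge$.

For the reverse inequality, assume the right side is finite. Take couplings $\gamma^\omega$ that are optimal for $\mk_q$, represent them by $R$ as in Lemma~\ref{lem: random}, and put $\gamma\coloneqq\int_{\Omega_c}\gamma^\omega d\sigma(\omega)$. Divide $\Omega_c$ into Borel sets $A_{k,1},\dots,A_{k,k}$ of equal measure. Let $\tau_1,\tau_2,\dots$ be independent uniform random variables in $[0,1]$, and set $(a_k,b_k)(\omega)\coloneqq R(\omega,\tau_i)$ for $\omega\in A_{k,i}$. Almost surely, $a_k$ and $b_k$ are sections over $\Omega_c$. For Borel $\phi\in L^1(\gamma)$, the random variable
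\[
I_k(\phi)\coloneqq\int_{\Omega_c}\phi(a_k,b_k)\,d\sigma
\]
has mean $\int\phi\,d\gamma$, and $\mathbb{E}|I_k(\phi)|\le\|\phi\|_{L^1(\gamma)}$. If $\phi$ is bounded, its variance is at most $\sup|\phi|^2/k$. By truncation, $I_k(\phi)\to\int\phi\,d\gamma$ in probability for every $\phi\in L^1(\gamma)$.

Fix a countable family in $C_b(E)$ that determines weak convergence. Along a subsequence, the convergence above holds almost surely for $\phi=\dist^q$ and for each member of this family, viewed as a function of either variable. Fix such an outcome. Let $\m_k^\omega\coloneqq\delta_{a_k(\omega)}$ and $\n_k^\omega\coloneqq\delta_{b_k(\omega)}$ on $\Omega_c$, and keep $\m^\omega$ and $\n^\omega$ on $\Omega_a$. Then $\m_k\to\m$ and $\n_k\to\n$ weakly, and
\[
\int_{\Omega_c}\mk_p(\m_k^\bullet,\n_k^\bullet)^q\,d\sigma=I_k(\dist^q)\longrightarrow\int_{\Omega_c}\mk_q(\m^\bullet,\n^\bullet)^q\,d\sigma.\qedhere
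\]
\end{proof}

\begin{remark}
For $q<p<\infty$, a formula like \eqref{eqn: duality} is in general impossible even with Borel data, because $(\MK_{p,q})^p$ is not convex. Suppose the set $A$ in Remark~\ref{rem: test} splits into Borel sets $A_1,A_2$ of positive measure, and put $F_i\coloneqq\dist(a,b)^p\one_{A_i}$. Then $\MK_{p,q}(\m[0],\m[\one_{A_i}])^p=\|F_i\|_r$. The average of the two measures $\m[\one_{A_i}]$ is $\m[1/2]$, and since $r<1$,
\[
\MK_{p,q}(\m[0],\m[1/2])^p=\tfrac12\left(\|F_1\|_r^r+\|F_2\|_r^r\right)^{1/r}>\tfrac12\left(\|F_1\|_r+\|F_2\|_r\right).
\]
\end{remark}

\subsection{Partitions without a base space}
We use the Glimm--Effros dichotomy of Harrington, Kechris, and Louveau \cite[Theorem~1.1]{HKL}. It states that if the classes of a Borel equivalence relation on $E$ are not the nonempty fibers of a Borel map into a standard Borel space, then there is a Borel injection $\{0,1\}^\N\to E$ under which two sequences have equivalent images exactly when they are eventually equal.

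\begin{proof}[Proof of Theorem~\ref{thm: dichotomy}]
Assume \eqref{dich: a}, with Borel map $\pi$. A coupling of finite cost forces $\pi_\sharp\m=\pi_\sharp\n\eqqcolon\sigma$. The analytic set $\pi(E)$ contains a Borel set of full $\sigma$-measure, over which $\dist'$ defines a Borel metric fibration. Apply Theorem~\ref{thm: Kantorovich} on the space $E'$ from Lemma~\ref{lem: sections}, and extend the potentials by zero. This proves \eqref{dich: b}.

Now suppose \eqref{dich: a} fails. Let
\[
K\coloneqq\{0,1\}\times\prod_{k\ge1}\{1,\dots,2^k\},
\]
with points $x=(x_0,x_1,\dots)$, and let $\mathbf{e}_k$ denote the $k$th unit sequence. Grouping binary digits into blocks identifies $K$ with $\{0,1\}^\N$ and preserves eventual equality. So we may regard $K$ as a Borel subset of $E$, two points of which lie in the same leaf exactly when they are eventually equal. For two such points $x\ne y$, put $|x-y|\coloneqq\sum_{k\ge0}|x_k-y_k|$ and
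\[
\dist_K(x,y)\coloneqq\begin{cases}4,&\text{if }y-x=\pm(\mathbf{e}_0+\mathbf{e}_k)\text{ for some }k\ge1,\\4+|x-y|,&\text{otherwise}.\end{cases}
\]
Since $2+|x-y|\le\dist_K(x,y)\le4+|x-y|$, this defines a metric on each class of $K$.

We extend $\dist_K$ to $E$. Each leaf meets $K$ in a countable set. By the Lusin--Novikov theorem \cite[Theorem~18.10]{Kechris}, the union $S$ of the leaves meeting $K$ is Borel, and there is a Borel map $\kappa\colon S\to K$ that preserves leaves and is the identity on $K$. Choose a complete, separable metric $\varrho$ on $S$, inducing its Borel sets, for which $\kappa$ is continuous into $K$ with the product topology. For $u,v\in S$ in the same leaf, set
\[
\dist'(u,v)\coloneqq\begin{cases}\varrho(u,v),&\text{if }\kappa(u)=\kappa(v),\\\varrho(u,\kappa(u))+\dist_K(\kappa(u),\kappa(v))+\varrho(\kappa(v),v),&\text{otherwise},\end{cases}
\]
and let $\dist'\coloneqq\dist$ for all other pairs. This attaches the complete, separable space $(\kappa^{-1}(\{x\}),\varrho)$ to $K$ at the point $x$. Each leaf in $S$ is a countable union of these spaces, at mutual distances at least $4$. So $\dist'$ is a leafwise metric with the same leaves as $\dist$, and it extends $\dist_K$.

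Let $\m$ and $\n$ be the uniform product measures on the subsets $\{x_0=0\}$ and $\{x_0=1\}$ of $K$. The map $x\mapsto x+\mathbf{e}_0$ gives a coupling of cost $5^p$. If $x,y\in K$ lie in the same leaf, with $x_0=0$ and $y_0=1$, then
\[
\dist'(x,y)\ge5-\sum_{k\ge1}(y_k-x_k).
\]
For any $\gamma\in\Pi(\m,\n)$ of finite cost, $|x-y|\le\dist'(x,y)$ is integrable, so the sum may be integrated term by term. Each term has integral zero, because $x_k$ and $y_k$ have the same law. Hence $\int\dist'\,d\gamma\ge5$, and by Jensen's inequality the infimum in \eqref{dich: b} equals $5^p$.

On the other hand, let $T_k(x)\coloneqq x+\mathbf{e}_0+\mathbf{e}_k$, with the $k$th coordinate taken modulo $2^k$. Then $(T_k)_\sharp\m=\n$, and $\dist'(x,T_k(x))=4$ outside a set of $\m$-measure $2^{-k}$. So every pair $(\Phi,\Psi)$ allowed in \eqref{dich: b} satisfies
\[
-\int_E\Phi\,d\m-\int_E\Psi\,d\n=\int_E(-\Phi-\Psi\circ T_k)\,d\m\le4^p+2^{-k}(\sup|\Phi|+\sup|\Psi|).
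\]
Letting $k\to\infty$, the supremum in \eqref{dich: b} is at most $4^p<5^p$. Thus \eqref{dich: b} fails.
\end{proof}

\end{document}
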